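# Every Centered Statistic for Censored Two-Sample Data Is a Weighted Kendall's Tau

Claude

*Autonomous unpublished manuscript*

## Abstract

The log-rank statistic, Gehan's statistic and the censored-data estimator of the two-sample Kendall's tau have mean exactly zero when the two survival functions agree, whatever the two censoring distributions. Tai, Wang and Wells (2022) wrote all three as weighted sums of concordance signs. We prove the converse. At every sample size, a bounded symmetric statistic has this centering property if and only if it is a weighted Kendall's tau in which the weight of a pair depends on its earlier time and on the data of the other subjects. The same result describes all bounded symmetric unbiased estimating functions for the Cox model. It implies that differences of restricted means or of survival probabilities have no centered extension to censored data. Because the weights may use the future, the class is larger than that of weighted log-rank statistics. Of the $4^n$ dimensions of rank statistics on $n$ subjects, the centered statistics fill all but $O\{(2+\sqrt3)^n\}$, whereas weighted log-rank statistics fill about one ninth. The log-rank statistic is not optimal in the full class even under proportional hazards. In the exponential model its loss of efficacy grows like $\log n$, and we find the constant.

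## 1. INTRODUCTION

Two groups in a survival study are often censored in different ways, and a comparison of their failure times should not respond to this difference. When the observations are exchangeable under the null hypothesis, the tests of exact size are known: they are the permutation tests (Lehmann and Stein, 1949). Unequal censoring destroys exchangeability, and studentized permutation tests are then justified asymptotically (Neuhaus, 1993; Dobler and Pauly, 2018). One finite-sample property does survive. The log-rank (LR) statistic (Mantel, 1966), the statistic of Gehan (1965) and the other weighted log-rank (WLR) statistics have null mean zero for every pair of censoring distributions. The usual explanation is that they are martingale integrals of predictable weights (Aalen, 1978; Gill, 1980).

Tai, Wang and Wells (2022) studied Kendall's tau between the group indicator and the failure time. Their estimator $\hat\tau_b$, which they relate to the statistic of Efron (1967), is a WLR statistic. In their Web Appendix B3 they express $\hat\tau_b$ and the LR and Gehan statistics as sums of concordance signs over orderable pairs, with three different weights. Related pairwise statistics appear in Brown, Hollander and Korwar (1974) and Jones and Crowley (1989). This common form suggests a question. Must every statistic that is centered under all censoring distributions be a weighted Kendall's tau?

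Two earlier converses are closest to this question. De Roos and Jacobs (2026) prove that every test martingale for the equality of two hazards arises from a predictable weight. They require the martingale property at all times and let censoring react to the past, so their theorem does not cover a statistic computed once under random censoring. Hoeffding (1977) found all symmetric unbiased estimators of zero when a distribution obeys finitely many linear constraints. His formula has leave-one-out multipliers, a device also used by Zhu and Duchi (2026). Equality of two hazards is instead a continuum of quadratic constraints on the law of the observations. We know of no earlier description of its unbiased estimators of zero.

In this article we show that the answer is yes, and that martingales account for only part of the resulting class. Section 2 gives the characterization under the fixed and random grouping designs and extends it to the Cox model. Section 3 compares the full class with the WLR class, first by dimension and then by efficacy. Section 4 contains examples and Section 5 concludes. All proofs are in the Supporting Information.

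## 2. CHARACTERIZATION OF CENTERED STATISTICS

### 2.1 Weighted Kendall statistics and WLR statistics

There are $n\ge2$ independent subjects. Subject $i$ has group indicator $X_i\in\{0,1\}$, failure time $T_i$ and censoring time $C_i$. Given $X_i=\ell$, the two times are independent, have densities, and have survival functions $S_\ell$ and $G_\ell$. We observe $(Y_i,\delta_i,X_i)$, where $Y_i=T_i\wedge C_i$ and $\delta_i=I(T_i\le C_i)$. Under the fixed grouping design, the group sizes $N_\ell=n_\ell\ge1$ are constants. Under the random grouping design, $\Pr(X_i=\ell)=p_\ell\in(0,1)$ is unknown. Let $R_\ell(t)$ be the number at risk in Group $\ell$, and let $R=R_0+R_1$.

By a *statistic* we mean a bounded measurable function of the unordered set of $n$ triples. Ignoring the order loses nothing, since averaging over it changes no expectation. A statistic $\Phi$ is *centered* if $E\Phi=0$ whenever $H_0:S_0=S_1$ holds, for all $G_0$ and $G_1$ and, under the random design, for all $p_1$. Identities between statistics are understood to hold for all values of the indicators and Lebesgue-almost all $(Y_1,\dots,Y_n)$.

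Put $\tilde Y_{ij}=Y_i\wedge Y_j$ and $O_{ij}=I(Y_i<Y_j,\delta_i=1)+I(Y_j<Y_i,\delta_j=1)$. Let $D_{-ij}$ be the unordered data of the subjects other than $i$ and $j$. A *weighted Kendall statistic* is

$$K_\gamma=\sum_{i<j}\gamma(\tilde Y_{ij};D_{-ij})\,O_{ij}\,\mathrm{sign}\{(X_i-X_j)(Y_i-Y_j)\},\tag{1}$$

where $\gamma$ is bounded and measurable. The weight may use the groups and the entire follow-up of the other subjects. From the pair itself it may use only $\tilde Y_{ij}$.

A *WLR statistic* is

$$\sum_{i=1}^n\delta_i\,W(Y_i)\left\{\frac{R_1(Y_i)}{R(Y_i)}-X_i\right\},\tag{2}$$

where $W(t)$ is a bounded function of $t$, the group sizes and the observations with $Y<t$. Taking $W=1$ gives the LR statistic $U_L$. Every statistic (2) has the form (1), with $\gamma=W/R$. In particular, the weights $1/R$, $1$ and $(N_0N_1\hat G_0\hat G_1)^{-1}$ give $U_L$, Gehan's statistic and $\hat\tau_b$, where $\hat G_\ell$ is the Kaplan–Meier estimator of $G_\ell$.

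### 2.2 Representation under the fixed and random grouping designs

Theorem 1 states that (1) lists all centered statistics, and that an arbitrarily small amount of censoring already forces this form.

**Theorem 1**: *Let $\epsilon>0$. Under either grouping design, the following properties of a statistic $\Phi$ are equivalent.*

*(i) $\Phi$ is centered.*

*(ii) $E\Phi=0$ whenever $S_0=S_1$ and $\Pr(\delta=0\mid X=\ell)<\epsilon$ for $\ell=0,1$.*

*(iii) $\Phi=K_\gamma$ for some bounded weight $\gamma$.*

The proof is given in Web Appendices A1–A4. It constructs $\gamma$ by induction on the number of observed failures. Applied to a critical function $\varphi$, the theorem describes all similar tests: the rejection probability equals $\alpha$ throughout $H_0$ if and only if $\varphi-\alpha$ has the form (1).

The estimator $\hat\tau_b$ is centered and reduces to the usual U-statistic when no observation is censored. Theorem 1 determines which pairwise effect measures have an estimator with both properties.

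**Corollary 1**: *Fix $n_0,n_1\ge1$ and a bounded measurable function $h$. There is a centered statistic that equals*

$$\frac1{n_0n_1}\sum_{i:X_i=0}\ \sum_{j:X_j=1}h(T_i,T_j)$$

*on uncensored samples if and only if $h(s,t)=w(s\wedge t)\,\mathrm{sign}(t-s)$ almost everywhere, for some bounded function $w$.*

The proof is in Web Appendix A5. A kernel $h(s,t)=\psi(t)-\psi(s)$ has this form only if $\psi$ is almost everywhere constant. The choices $\psi(t)=t\wedge t^*$ and $\psi(t)=I(t>t^*)$ give the difference of restricted mean survival times and the difference of survival probabilities. Every bounded extension of these differences to censored data is therefore biased somewhere under $H_0$. This holds at every sample size and under arbitrarily light censoring.

### 2.3 Extension to proportional hazards and general covariates

Now let $X$ take values in a standard Borel space with a finite measure $\nu$. Let $\theta(x)$ be a given measurable relative risk, bounded away from zero and infinity. The family $\mathcal P_\theta$ consists of the laws in which $X$ has a $\nu$-density, $T$ and $C$ are independent given $X$, and

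$$\Pr(T>t\mid X=x)=S(t)^{\theta(x)}.$$

Here $S$ is any survival function with a density, and $C$ has any conditional density given $X$.

**Theorem 2**: *A statistic $\Phi$ of $n$ independent and identically distributed triples has mean zero throughout $\mathcal P_\theta$ if and only if, almost everywhere,*

$$\Phi=\sum_{i\ne j}\delta_i\,I(Y_j>Y_i)\,\theta(X_j)\,\gamma(Y_i,X_i,X_j;D_{-ij})\tag{3}$$

*for a bounded measurable $\gamma$ with $\gamma(t,x,x';D)=-\gamma(t,x',x;D)$.*

For $\theta=1$ and finitely many values of $X$, this covers the $K$-sample problem. For $\theta(x)=e^{\beta x}$ and bounded $X$, it gives all bounded symmetric unbiased estimating functions in the model of Cox (1972). The partial likelihood score has weight $(X_i-X_j)/\sum_lI(Y_l\ge Y_i)\theta(X_l)$.

For two groups, $\theta(0)=1+\tau_0$ and $\theta(1)=1-\tau_0$ describe proportional hazards with Kendall's tau equal to $\tau_0\in(-1,1)$. Then (3) is (1) with $\tau_0$ subtracted from the sign of every pair whose members are in different groups.

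## 3. COMPARISON WITH WEIGHTED LOG-RANK STATISTICS

### 3.1 The space of centered rank statistics

List the subjects in increasing order of $Y$. Write $d_\ell$ for a failure and $c_\ell$ for a censored observation in Group $\ell$. The data then spell a word of length $n$ in four letters, and a *rank statistic* is a function of this word. Call a word *reducible* if some $d_0$ is immediately followed by $c_1$, and *reduced* otherwise.

**Theorem 3**: *Under either grouping design, the following statements hold.*

*(a) Every centered rank statistic has the form (1) with a weight that depends only on the two words spelled by the other subjects before and after $\tilde Y_{ij}$.*

*(b) Every real function on the reducible words extends in exactly one way to a centered rank statistic.*

*Under the random grouping design, the centered rank statistics form a space of dimension*

$$4^n-\frac{(2+\sqrt3)^{n+1}-(2-\sqrt3)^{n+1}}{2\sqrt3},$$

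*and those that are WLR statistics form a subspace of dimension $(4^n-3n-1)/9$.*

The proof is given in Web Appendix B. The two spaces already differ at $n=3$, and the ratio of their dimensions tends to nine. Weights that look beyond $\tilde Y_{ij}$ therefore cannot be removed from Theorem 1.

### 3.2 Efficacy under proportional hazards

The partial likelihood score has finite-sample optimality properties among martingale estimating functions (Godambe, 1985; Chang and Hsiung, 1990). We examine what remains of this optimality in the full class, using the exponential model from the simulations of Tai et al. (2022).

Assume the random grouping design. Let $T$ have constant hazard $qe^{-\beta X}$ and $C$ have constant hazard $1-q$, where $0<q<1$. At $\beta=0$, $q$ is the probability of observing a failure. The *efficacy* of a nonzero centered statistic is

$$\mathrm{eff}(\Phi)=\left\{\frac{\partial}{\partial\beta}E_\beta\Phi\Big|_{\beta=0}\right\}^2\Big/\mathrm{Var}_0(\Phi).$$

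Write $H_n=\sum_{s=1}^n1/s$.

**Theorem 4**: *In this model the supremum of the efficacy equals*

*(a) $\mathrm{eff}(U_L)=p_0p_1q\,(n-H_n)$ over WLR statistics;*

*(b) $\mathrm{eff}(U_L)+p_0p_1q^2(1-q)\log n+O(1)$ over centered rank statistics;*

*(c) $\mathrm{eff}(U_L)+p_0p_1q^2\log n+O(1)$ over all centered statistics.*

*The $O(1)$ terms are bounded by an absolute constant.*

Part (a) is classical and is included for comparison. Web Appendix C shows that (b) and (c) are attained, up to $O(1)$, by the weight

$$\gamma(t;D_{-ij})=\frac1{R(t)}\left\{1+\frac1{R(t)-1}\sum_{l\ne i,j}I(Y_l>t)\,b_l(t)\right\}.\tag{4}$$

Here $b_l(t)=q-\delta_l$ in (b). In (c), $b_l(t)=q(Y_l-t)-\delta_l$ and the weight is truncated at a high level. A pair thus counts for more when the other subjects at risk later have fewer failures than expected. These statistics remain centered whatever value of $q$ is inserted, but the gain is claimed only at the stated model.

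## 4. EXAMPLES

### 4.1 Small samples

Table 1 evaluates the dimensions in Theorem 3. For $n=2$, Gehan's statistic is the only centered rank statistic up to a factor. For $n=100$, the centered statistics fill about 99.9% of the dimensions of all rank statistics.

Table 1: Dimensions of three spaces of rank statistics under the random grouping design.

| $n$ | 2 | 3 | 4 | 5 | 6 | 10 |
|---|---|---|---|---|---|---|
| All | 16 | 64 | 256 | 1024 | 4096 | 1048576 |
| Centered | 1 | 8 | 47 | 244 | 1185 | 483857 |
| WLR | 1 | 6 | 27 | 112 | 453 | 116505 |

For a centered statistic outside the WLR class, take $n_0=1$ and $n_1=2$. Give a pair weight one if the third subject is seen to fail after $\tilde Y_{ij}$, and weight zero otherwise. If the first observation is the failure in Group 0, this statistic counts the later failures in Group 1. A WLR statistic cannot do so, because it stops changing once a group has no one at risk.

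### 4.2 Larger samples

The weights in (1) allow standardization by a quantity that is known only at the end of the study. Let $\Delta=\sum_i\delta_i$, and let $\Delta_{-ij}$ be the number of failures in $D_{-ij}$. The weight $R^{-1}(1+\Delta_{-ij})^{-1/2}$ gives an exactly centered statistic. For $\Delta\ge2$ it differs from $U_L/\sqrt\Delta$ by at most

$$\Delta\{(\Delta-1)^{-1/2}-\Delta^{-1/2}\}\le\Delta^{-1/2}.$$

The gain in Theorem 4 is unbounded but small. One subject adds about $p_0p_1q$ to the efficacy, so the logarithmic terms in (b) and (c) are worth $q(1-q)\log n$ and $q\log n$ subjects. With $n=400$ and 50% censoring, these numbers are 1.5 and 3.0.

## 5. CONCLUDING REMARKS

The pairwise form shared by the LR, Gehan and Kendall statistics is equivalent to exact centering under unknown and unequal random censoring. This gives weighted versions of Kendall's tau a property that no other bounded pairwise effect measure has. It also shows how freely a weight may be fitted to the data without creating null bias: any bounded rule is allowed, provided that it sees the pair being weighted only through its earlier time.

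The results concern bounded statistics, continuous times and a single analysis. They describe the tests whose size equals $\alpha$ throughout $H_0$, but not all tests whose size is at most $\alpha$. Centering alone does not give a normal null distribution. Finally, we make no claim for weights that use the future when the end of follow-up depends on the observed failures.

## REFERENCES

Aalen, O. (1978). Nonparametric inference for a family of counting processes. *Annals of Statistics* 6, 701–726.

Brown, B. W., Hollander, M. and Korwar, R. M. (1974). Nonparametric tests of independence for censored data, with applications to heart transplant studies. In *Reliability and Biometry*, 327–354. SIAM.

Chang, I-S. and Hsiung, C. A. (1990). Finite sample optimality of maximum partial likelihood estimation in Cox's model for counting processes. *Journal of Statistical Planning and Inference* 25, 35–42.

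Cox, D. R. (1972). Regression models and life-tables. *Journal of the Royal Statistical Society B* 34, 187–220.

de Roos, D. and Jacobs, T. (2026). Test martingales for right-censored data. arXiv:2612.12826.

Dobler, D. and Pauly, M. (2018). Bootstrap- and permutation-based inference for the Mann–Whitney effect for right-censored and tied data. *TEST* 27, 639–658.

Efron, B. (1967). The two sample problem with censored data. *Proceedings of the Fifth Berkeley Symposium* 4, 831–853.

Gehan, E. A. (1965). A generalized Wilcoxon test for comparing arbitrarily singly-censored samples. *Biometrika* 52, 203–223.

Gill, R. D. (1980). *Censoring and Stochastic Integrals*. Mathematical Centre Tracts 124, Amsterdam.

Godambe, V. P. (1985). The foundations of finite sample estimation in stochastic processes. *Biometrika* 72, 419–428.

Hoeffding, W. (1977). Some incomplete and boundedly complete families of distributions. *Annals of Statistics* 5, 278–291.

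Jones, M. P. and Crowley, J. (1989). A general class of nonparametric tests for survival analysis. *Biometrics* 45, 157–170.

Lehmann, E. L. and Stein, C. (1949). On the theory of some non-parametric hypotheses. *Annals of Mathematical Statistics* 20, 28–45.

Mantel, N. (1966). Evaluation of survival data and two new rank order statistics arising in its consideration. *Cancer Chemotherapy Reports* 50, 163–170.

Neuhaus, G. (1993). Conditional rank tests for the two-sample problem under random censorship. *Annals of Statistics* 21, 1760–1779.

Ree, R. (1958). Lie elements and an algebra associated with shuffles. *Annals of Mathematics* 68, 210–220.

Tai, Y.-C., Wang, W. and Wells, M. T. (2022). Kendall's tau for two-sample inference problems. arXiv:2207.14445.

Zhu, Y. and Duchi, J. C. (2026). Finite-sample nonparametric mean tests: leave-one-out duality and asymptotic optimality. arXiv:2609.05360.

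---

# Supporting Information

## Web Appendix A: The Representation Theorems

We repeatedly use *polarization*. Suppose that $\phi$ is a bounded symmetric function of $N$ variables and that $\int\phi\,f^{\otimes N}=0$ for all bounded $f\ge0$ that vanish outside a bounded time range. Then $\phi=0$ almost everywhere. Indeed, for $f=\sum_ls_lI_{A_l}$ the coefficient of $s_1\cdots s_N$ is $N!\int_{A_1\times\cdots\times A_N}\phi$.

In A1–A3, "centered" means having mean zero throughout $\mathcal P_\theta$.

### Web Appendix A1: The statistics (3) are centered

Fix $i\ne j$ and condition on $X_i=x$, $X_j=x'$ and $D_{-ij}$. Write $\Lambda=-\log S$ and $G_x(t)=\Pr(C>t\mid X=x)$. The $(i,j)$ term of (3) has conditional mean

$$\int\gamma(t,x,x';D_{-ij})\,\theta(x)\theta(x')\,S(t)^{\theta(x)+\theta(x')}G_x(t)G_{x'}(t)\,d\Lambda(t).$$

By the antisymmetry of $\gamma$, the $(j,i)$ term has the opposite mean.

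### Web Appendix A2: The leading term when failures are rare

Let $g\in L^1(dy\otimes\nu)$ and $a_1,\dots,a_k\in L^1(\nu)$. For $\mathbf t=(t_1,\dots,t_k)$, define

$$\rho_m(g)(x)=\int_{t_m}^\infty g(y,x)\,dy$$

and

$$\Psi_{\mathbf t}(a_1,\dots,a_k;g)=\int\Phi\big[(t_m,1,x_m)_{m\le k},\,(y_l,0,x_l')_{l\le n-k}\big]\prod_{m=1}^k\theta(x_m)a_m(x_m)\prod_{l=1}^{n-k}g(y_l,x_l').$$

The integral is over all $x_m$ and all $(y_l,x_l')$.

**Lemma 1**: *Let $0\le k\le n$. Suppose that $\Phi$ is centered and vanishes almost everywhere on samples with fewer than $k$ failures. Then, for almost every $\mathbf t$,*

$$\Psi_{\mathbf t}(\rho_1(g),\dots,\rho_k(g);g)=0\quad\text{for all }g\in L^1(dy\otimes\nu).\tag{S1}$$

*Proof.* Let $g$ be a probability density. Let $\lambda\ge0$ be bounded with bounded support, and put $\Lambda(t)=\int_0^t\lambda$. Give $(C,X)$ the density $g$, and give $T$ the conditional hazard $\eta\theta(x)\lambda(t)$, where $\eta>0$.

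This $T$ is improper. However, adding $\theta(x)I(t>B)$ to its hazard gives a member of $\mathcal P_\theta$. As $B\to\infty$, the law of $(Y,\delta,X)$ converges in total variation, because $C$ is finite. Hence $E\Phi=0$.

The densities of a censored observation and of a failure are

$$e^{-\eta\theta(x)\Lambda(y)}g(y,x)\qquad\text{and}\qquad\eta\theta(x)\lambda(t)e^{-\eta\theta(x)\Lambda(t)}\int_t^\infty g(y,x)\,dy.$$

Samples with more than $k$ failures contribute $O(\eta^{k+1})$ to $E\Phi$. Dividing by $\eta^k$ and letting $\eta\to0$ gives

$$\int\Psi_{\mathbf t}(\rho_1(g),\dots,\rho_k(g);g)\prod_{m=1}^k\lambda(t_m)\,d\mathbf t=0.$$

The first factor is bounded and symmetric in $\mathbf t$. By polarization in $\lambda$, it vanishes for almost every $\mathbf t$.

Apply this to a countable dense set of densities $g$. By continuity and homogeneity in $g$, the equality in (S1) holds for all $g\ge0$ outside a single null set of $\mathbf t$. Finally, its left side evaluated at $g^++sg^-$ is a polynomial in $s$ that vanishes for $s\ge0$. It therefore vanishes at $s=-1$. ∎

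### Web Appendix A3: A division lemma

Fix $k\ge1$ and $0=t_0<t_1<\dots<t_k$. A *form of degree $N$* is the integral of a bounded kernel against $N$ copies of $g$ and one copy of each of finitely many arguments in $L^1(\nu)$. Thus $\Psi_{\mathbf t}$ is a form of degree $n-k$. We write $a_{-m}$ for the list $a_1,\dots,a_k$ without $a_m$.

**Lemma 2**: *Let $F(a_1,\dots,a_k;g)$ be a form of degree $N$ such that $F(\rho_1(g),\dots,\rho_k(g);g)=0$ for all $g$. If $N=0$, then $F=0$. If $N\ge1$, then*

$$F(a_1,\dots,a_k;g)=\sum_{m=1}^kQ_m(a_m,\rho_m(g);a_{-m};g),\tag{S2}$$

*where each $Q_m$ is a form of degree $N-1$ that is antisymmetric in its first two arguments. The kernels of the $Q_m$ are bounded by a constant depending only on $(k,N)$ times the bound for the kernel of $F$. They are jointly measurable in $\mathbf t$ and their other variables if the kernel of $F$ is.*

*Proof.* We apply the homotopy formula from the Poincaré lemma once at each failure time.

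Let $\pi_m$ be the uniform density on $(t_m,t_{m+1})$ for $0\le m<k$, and on $(t_k,t_k+1)$ for $m=k$. Put $e_m=\pi_m-\pi_{m-1}$, and write $e_mb$ for the function $e_m(y)b(x)$. Then

$$\rho_j(e_mb)=I(j=m)\,b.\tag{S3}$$

Let $\partial_m[b]$ denote differentiation with respect to $g$ in the direction $e_mb$. Define

$$L_{m,s}g=g-(1-s)\,e_m\rho_m(g).$$

By (S3), $L_{m,s}$ multiplies $\rho_m(g)$ by $s$ and leaves the other $\rho_j(g)$ unchanged.

Displaying only the $m$th of the arguments $a_1,\dots,a_k$, define

$$A_mF(g)=\int_0^1F(\rho_m(g);L_{m,s}g)\,ds,\qquad \Pi_mF(a;g)=\partial_m[a](A_mF)(g),$$

$$B_mF(a,b;g)=\int_0^1s\big\{(\partial_m[b]F)(a;L_{m,s}g)-(\partial_m[a]F)(b;L_{m,s}g)\big\}\,ds.$$

The functional $B_mF$ is antisymmetric in $(a,b)$, and it is zero when $N=0$. Since $L_{m,s}(e_ma)=s\,e_ma$,

$$\Pi_mF(a;g)=\int_0^1\big\{F(a;L_{m,s}g)+s\,(\partial_m[a]F)(\rho_m(g);L_{m,s}g)\big\}\,ds.$$

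Integrating the derivative of $sF(a;L_{m,s}g)$ over $0\le s\le1$ gives

$$F(a;g)=\int_0^1\big\{F(a;L_{m,s}g)+s\,(\partial_m[\rho_m(g)]F)(a;L_{m,s}g)\big\}\,ds.$$

Thus, for every form $F$,

$$F(a;g)-\Pi_mF(a;g)=B_mF(a,\rho_m(g);g).\tag{S4}$$

By (S3), $\partial_j[a_j]$ commutes with $A_m$ when $j\ne m$. Hence

$$\Pi_k\cdots\Pi_1F=\partial_k[a_k]\cdots\partial_1[a_1]\,A_k\cdots A_1F.$$

Moreover,

$$A_k\cdots A_1F(g)=\int_{(0,1)^k}F(\rho_1(g),\dots,\rho_k(g);g_{\mathbf s})\,d\mathbf s,\qquad g_{\mathbf s}=L_{1,s_1}\cdots L_{k,s_k}g.$$

We have $\rho_m(g)=\rho_m(g_{\mathbf s})/s_m$. By multilinearity and the hypothesis applied to $g_{\mathbf s}$, the integrand is zero. Therefore $\Pi_k\cdots\Pi_1F=0$. Telescoping (S4) gives (S2) with $Q_m=B_m\Pi_{m-1}\cdots\Pi_1F$, and gives $F=0$ when $N=0$.

It remains to check the kernels. Each operator is built from finite sums, integration over $s$, and three substitutions in a single slot:

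- Replacing $a$ by $\rho_m(g)$ changes $\phi(x)$ to $I(y>t_m)\phi(x)$.
- Replacing $g$ by $e_mb$ changes $\phi(y,x)$ to $\int\phi(y',x)e_m(y')\,dy'$.
- Replacing $g$ by $L_{m,s}g$ changes $\phi(y,x)$ to $\phi(y,x)-(1-s)I(y>t_m)\int\phi(y',x)e_m(y')\,dy'$.

These operations preserve joint measurability. Since $\int|e_m|=2$, each multiplies the supremum norm by at most 3, whatever the value of $\mathbf t$. ∎

### Web Appendix A4: Proofs of Theorems 1 and 2

*Proof of Theorem 2.* Sufficiency was shown in A1. Conversely, let $\Phi$ be centered. Lemma 1 with $k=0$ and polarization show that $\Phi$ vanishes on samples with no failures.

Suppose that $\Phi$ vanishes on samples with fewer than $k$ failures, where $1\le k<n$. By Lemmas 1 and 2, $\Psi_{\mathbf t}$ has the representation (S2) for almost every ordered $\mathbf t$. Let $\chi_m$ be the kernel of $Q_m$. We may take it antisymmetric in its first two covariates and symmetric in its $n-k-1$ censored observations.

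Write $z_l=(y_l,x_l')$. Comparing the symmetrized kernels of the two sides of (S2), we find that almost everywhere on samples with exactly $k$ failures

$$\Phi\prod_{m=1}^k\theta(x_m)=\frac1{n-k}\sum_{m=1}^k\sum_{l=1}^{n-k}I(y_l>t_m)\,\chi_m(\mathbf t;x_m,x_l';x_{-m};z_{-l}).\tag{S5}$$

We now define a weight $\gamma_k(t,x,x';D)$. It is zero unless $D$ contains exactly $k-1$ failures and there are no ties. In that case, merge $t$ with the failure times of $D$ to obtain $\mathbf t$, and let $m$ be the position of $t$. Let $x_{-m}$ be the covariates of the failures in $D$, and let $\mathbf z$ be its censored observations. Put

$$\gamma_k(t,x,x';D)=\frac{\chi_m(\mathbf t;x,x';x_{-m};\mathbf z)}{(n-k)\,\theta(x)\theta(x')\prod_{j\ne m}\theta(x_j)}.$$

This weight is bounded and antisymmetric in $(x,x')$.

The statistic (3) with weight $\gamma_k$ vanishes on samples with fewer than $k$ failures. On samples with exactly $k$ failures, only the terms with $\delta_j=0$ remain, and by (S5) their sum is $\Phi$. Subtracting this statistic from $\Phi$ leaves a bounded centered statistic that vanishes on samples with at most $k$ failures.

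After the steps $k=1,\dots,n-1$, the remainder vanishes on samples with fewer than $n$ failures. Lemma 1 with $k=n$ and Lemma 2 with $N=0$ show that it is zero. Hence (3) holds with $\gamma=\gamma_1+\dots+\gamma_{n-1}$. ∎

*Proof of Theorem 1.* For binary $X$ and $\theta=1$, an antisymmetric weight has the form $(x'-x)\gamma(t;D)$, and (3) becomes (1). The calculation in A1 is conditional on the covariates, so (iii) implies (i) under both designs.

Under the random design, $E\Phi$ is a polynomial in $p_1$, so (i) extends to $p_1\in\{0,1\}$. Theorem 2 then gives (iii). Under the fixed design, extend $\Phi$ by zero to samples with $N_1\ne n_1$. The extension is centered under the random design, and (iii) follows again.

Clearly (i) implies (ii). Assume (ii), and fix $S_0=S_1=S$, $G_0$ and $G_1$. Let $G^*$ be the survival function of the uniform law on $(B,B+1)$, where $S(B)<\epsilon/2$. Under the censoring distributions $(1-s)G^*+sG_\ell$, the mean of $\Phi$ is a polynomial in $s$. It vanishes for all small $s\ge0$, and hence at $s=1$. ∎

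### Web Appendix A5: Proof of Corollary 1

If $h$ has the stated form, take $\gamma=w/(n_0n_1)$.

Conversely, suppose that a centered extension exists. By Theorem 1, the U-statistic equals some $K_\gamma$ almost everywhere on uncensored samples. Let $f_0$ and $f_1$ be integrable functions with integral one, which need not be nonnegative, and put $r_\ell(t)=\int_t^\infty f_\ell$. Integrating the identity against $f_0^{\otimes n_0}\otimes f_1^{\otimes n_1}$ gives

$$\iint h(s,t)f_0(s)f_1(t)\,ds\,dt=\int\bar\gamma(t)\{f_0(t)r_1(t)-f_1(t)r_0(t)\}\,dt\tag{S6}$$

for a bounded function $\bar\gamma$ that depends on $f_0$ and $f_1$. Taking $f_0=f_1$ and polarizing shows that $h(s,t)=-h(t,s)$ almost everywhere.

Next let $f_0$ be a density on $(0,u)$, and let $f_1=f_0+e$, where $e$ is supported in $(u,\infty)$ and has integral zero. On $(0,u)$ we have $f_0=f_1$ and $r_0=r_1$. On $(u,\infty)$ we have $f_0=r_0=0$. The right side of (S6) is therefore zero, and so

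$$\iint h(s,t)f_0(s)e(t)\,ds\,dt=0.$$

Since $f_0$ and $e$ are arbitrary, $h(s,t)$ is almost everywhere a function of $s$ alone on $(0,u)\times(u,\infty)$. Letting $u$ range over the positive rationals gives $h(s,t)=w(s)$ for almost all $s<t$. Antisymmetry completes the proof. ∎

## Web Appendix B: Proof of Theorem 3

We work under the random design. The fixed design follows by extension by zero, because each statistic $K_{v,w}$ below is supported on a single value of $(N_0,N_1)$.

### Web Appendix B1: Values on reducible words can be prescribed

For words $v$ and $w$ of total length $n-2$, let $K_{v,w}$ be the statistic (1) whose weight indicates that the other subjects spell $v$ before $\tilde Y_{ij}$ and $w$ after it. Its values are as follows.

- At a word $vd_0w'$, it is the number of Group 1 letters of $w'$ whose deletion leaves $w$.
- At a word $vd_1w'$, it is minus the corresponding number of Group 0 letters.
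- At all other words it is zero.

Order words of equal length lexicographically, with $c_1>d_0>d_1>c_0$. The largest word obtained by inserting a letter into $w$ is $c_1w$. Hence the largest word at which $K_{v,w}$ is nonzero is $vd_0c_1w$.

For each reducible word, choose one factorization $vd_0c_1w$. The values of the corresponding statistics $K_{v,w}$ at the reducible words form a triangular matrix with nonzero diagonal. A linear combination of these statistics can therefore take any prescribed values on the reducible words. To prove (a) and (b), it remains to show that a centered rank statistic supported on reduced words is zero.

### Web Appendix B2: Uniqueness

For a word $w$ in the letters $c_0$ and $c_1$, let $c_\ell*w$ be the formal sum of the $|w|+1$ words obtained by inserting $c_\ell$ into $w$. This is a special case of the shuffle product (Ree, 1958).

**Lemma 3**: *The sums $c_1*w$, with $w$ arbitrary, together with the sums $c_0*w$, with $w$ not beginning with $c_1$, are linearly independent. The empty word is allowed in both families.*

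*Proof.* Consider a vanishing linear combination with $|w|$ fixed. Every word occurring in the second family begins with $c_0$, and the largest word in $c_1*w$ is $c_1w$. If the first family had a nonzero coefficient, then for the largest such $w$ the word $c_1w$ could not cancel. So these coefficients all vanish. The smallest word in $c_0*w$ is $c_0w$, and the same argument disposes of the second family. ∎

Suppose that $\Phi\ne0$ is a centered rank statistic supported on reduced words. Let $k$ be the least number of failures in a word of its support, and fix $t_1<\dots<t_k$ for which (S1) holds. Put $t_0=0$ and $t_{k+1}=\infty$. Define

$$J_m(c_{\ell_1}\cdots c_{\ell_j})=\int_{t_m<y_1<\dots<y_j<t_{m+1}}\prod_{i=1}^jg(y_i,\ell_i)\,dy_i,$$

with value one at the empty word, and extend $J_m$ linearly. Then

$$J_m(c_\ell)J_m(w)=J_m(c_\ell*w),\qquad\rho_m(g)(\ell)=\sum_{j\ge m}J_j(c_\ell).$$

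A word with $k$ failures can be written uniquely as $w_0d_{\ell_1}w_1\cdots d_{\ell_k}w_k$, where each $w_m$ is a word in $c_0$ and $c_1$. After division by $(n-k)!$, equation (S1) reads

$$\sum\Phi(w_0d_{\ell_1}w_1\cdots d_{\ell_k}w_k)\prod_{m=0}^kJ_m(w_m)\prod_{m=1}^k\Big\{\sum_{j\ge m}J_j(c_{\ell_m})\Big\}=0.\tag{S7}$$

Expand (S7) in the products $\prod_mJ_m(v_m)$ with $\sum_m|v_m|=n$. By polarization, these are linearly independent functionals of $g$, because their symmetric kernels are supported on disjoint sets of positive measure. Give such a product the *height* $\sum_mm|v_m|$.

A word in (S7) contributes only products of height at least $\sum_{m=1}^km(|w_m|+1)$. Equality requires choosing $j=m$ in every bracket, and these terms add up to

$$J_0(w_0)\prod_{m=1}^kJ_m(c_{\ell_m}*w_m).\tag{S8}$$

In a reduced word, $w_m$ does not begin with $c_1$ when $\ell_m=0$. Tensor products of linearly independent families are linearly independent. By Lemma 3, the functionals (S8) belonging to distinct reduced words are therefore linearly independent.

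Take the least height contributed by a word with $\Phi\ne0$. The part of (S7) at that height is a nontrivial linear relation among the functionals (S8). This contradiction proves (a) and (b).

### Web Appendix B3: Dimensions

Let $u_n$ be the number of reduced words of length $n$. Appending a letter to a reduced word gives a reduced word unless the result ends in $d_0c_1$. Thus $u_n=4u_{n-1}-u_{n-2}$, with $u_0=1$ and $u_1=4$. By (b), the centered rank statistics have dimension $4^n-u_n$. Solving the recursion gives the stated formula.

For the WLR subspace, use the model of Section 3.2 with $\beta=0$ and $p_1=q=1/2$. The word is then uniformly distributed and independent of the ordered times. If (2) is a rank statistic, it equals its conditional expectation given the word. Its weight can therefore be taken to depend only on the word observed so far and on $(R_0,R_1)$.

States with $R_0R_1=0$ contribute nothing. The indicator weights of the other states give nonzero statistics. These are mutually orthogonal, because they are martingale differences at different steps or have disjoint supports. The dimension is thus the number of such states,

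$$\sum_{R=2}^n(R-1)4^{n-R}=\frac{4^n-3n-1}9.\qquad∎$$

## Web Appendix C: Proof of Theorem 4

### Web Appendix C1: Notation and WLR statistics

Inner products and norms are those of $L^2$ at $\beta=0$. Under this law, $X_i$, $\delta_i$ and $Y_i$ are independent, and $Y_i$ is standard exponential. Put $v=p_0p_1$ and $\xi_i=X_i-p_1$. Define the martingales

$$M_i(t)=\delta_iI(Y_i\le t)-q(Y_i\wedge t),\qquad M_i^C(t)=(1-\delta_i)I(Y_i\le t)-(1-q)(Y_i\wedge t).$$

The score for $\beta$ is $-\sum_iX_iM_i(\infty)$. Changing the failure rate equally in both groups preserves $H_0$, so every centered $\Phi$ is orthogonal to $\sum_iM_i(\infty)$. Hence

$$\mathrm{eff}(\Phi)=\frac{\langle\Phi,\sigma\rangle^2}{\|\Phi\|^2},\qquad\sigma=-\sum_i\xi_iM_i(\infty),\qquad\|\sigma\|^2=vqn.$$

A WLR statistic equals $\sum_i\int W(R_1/R-X_i)\,dM_i$, whereas

$$\sigma-U_L=\sum_i\int(p_1-R_1/R)\,dM_i.$$

Their predictable covariation is zero, because $R_1/R-X_i$ sums to zero over each risk set. Therefore $\langle\Phi,\sigma\rangle=\langle\Phi,U_L\rangle$ for every WLR statistic $\Phi$. It follows that $\mathrm{eff}(\Phi)\le\|U_L\|^2=\mathrm{eff}(U_L)$.

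For the rest of C1 and in C2, relabel the subjects so that $Y_1>\dots>Y_n$. Then $s$ subjects are at risk at $Y_s$. Put

$$\bar\xi_s=\frac1s\sum_{j\le s}\xi_j,\qquad h_s=\bar\xi_s-\xi_s.$$

The variables $\bar\xi_n,h_2,\dots,h_n$ have mean zero, are uncorrelated, and are independent of all the $(Y_l,\delta_l)$. Their variances are $v/n$ and $v(s-1)/s$. Since $U_L=\sum_s\delta_sh_s$, we obtain $\|U_L\|^2=vq(n-H_n)$. This proves (a).

### Web Appendix C2: Lower bounds

For numbers $a_j$ with running means $\bar a_s$, the usual updating formula for a sample covariance gives

$$\sum_{j\le r}(\xi_j-\bar\xi_r)a_j=\sum_{s=2}^rh_s(\bar a_{s-1}-a_s).\tag{S9}$$

We treat (b) and (c) together, using the following notation.

| Case | $a_l$ | $\delta_s'$ | $\kappa$ | $\sigma^*$ |
|---|---|---|---|---|
| (b) | $q-\delta_l$ | $\delta_s-q$ | $q(1-q)$ | $E(\sigma\mid\text{word})$ |
| (c) | $qY_l-\delta_l$ | $\delta_s$ | $q$ | $\sigma$ |

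Let $\bar b_s=(s-1)^{-1}\sum_{l<s}b_l(Y_s)$. In both cases $\bar a_{s-1}-a_s=\bar b_s+\delta_s'$. By the lack of memory of the exponential law, $\bar b_s$ has mean zero and variance $\kappa/(s-1)$. It is independent of $(\delta_r)_{r\ge s}$.

Furthermore,

$$\sigma^*=\bar\xi_n\sum_la_l+\sum_{s=2}^nh_s(\delta_s+\bar b_s).$$

In case (c) this is (S9), and case (b) follows by taking conditional expectations. Consequently,

$$\|\sigma^*\|^2=vq(n-H_n)+v\kappa H_n.\tag{S10}$$

Let $\Phi^*$ be the sum (1) with the untruncated weight (4). Since $\sum_{j<r}(\xi_j-\xi_r)=rh_r$,

$$\Phi^*=\sum_{r=2}^n\delta_rh_r(1+\bar b_r)-\sum_{r=2}^n\frac{\delta_r}{r(r-1)}\sum_{j<r}(\xi_j-\xi_r)b_j(Y_r).$$

The difference $b_j(Y_r)-a_j$ does not depend on $j$. By (S9), the inner sum therefore equals

$$rh_r\bar b_r+\sum_{s=2}^{r-1}h_s(\bar b_s+\delta_s').$$

Put $\omega_s=\sum_{r>s}\delta_r/\{r(r-1)\}$, so that $0\le\omega_s\le1/s$. Then

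$$\Phi^*=\sum_{s=2}^nh_s\Big\{\delta_s(1+\bar b_s)-\frac{\delta_s\bar b_s}{s-1}-\omega_s(\bar b_s+\delta_s')\Big\},\tag{S11}$$

and hence

$$\sigma^*-\Phi^*=\bar\xi_n\sum_la_l+\sum_{s=2}^nh_s\Big\{\Big(1-\delta_s+\frac{\delta_s}{s-1}+\omega_s\Big)\bar b_s+\omega_s\delta_s'\Big\}.$$

The terms are orthogonal. The first has squared norm $v\kappa$, and term $s$ has squared norm $v\kappa(1-q)/s+O(s^{-2})$. Thus

$$\|\sigma^*-\Phi^*\|^2=v\kappa(1-q)\log n+O(1).\tag{S12}$$

Combining (S10) and (S12), we obtain

$$\frac{\langle\Phi^*,\sigma\rangle^2}{\|\Phi^*\|^2}\ \ge\ 2\langle\Phi^*,\sigma\rangle-\|\Phi^*\|^2=\|\sigma^*\|^2-\|\sigma^*-\Phi^*\|^2=\mathrm{eff}(U_L)+vq\kappa\log n+O(1).\tag{S13}$$

In case (b), $\Phi^*$ is a centered rank statistic. In case (c), truncating the weight gives bounded centered statistics that converge to $\Phi^*$ in $L^2$. This proves both lower bounds.

### Web Appendix C3: Upper bounds

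Return to the original labels of the subjects. We construct a variable that is orthogonal to every centered statistic but correlated with $\sigma$.

For Borel sets $A$ and $A'$ and small $\eta$ and $\eta'$, take the failure hazard $q\{1+\eta I_A(t)\}$ and the censoring hazard $(1-q)\{1+\eta'\xi_iI_{A'}(t)\}$. These laws satisfy $H_0$. Their likelihood is a function of $\eta$ times a function of $\eta'$. For centered $\Phi$, the mixed derivative of the equation $E\Phi=0$ at the origin therefore gives

$$E\Big[\Phi\sum_{i,j}\xi_i\iint f(s,t)\,dM_i^C(s)\,dM_j(t)\Big]=0$$

when $f=I_{A'\times A}$. The left side is the integral of $f$ against a finite signed measure, so it vanishes for every bounded measurable $f$.

Choose $f(s,t)=n^{-1}e^sI(s\le\log n,\ t>s)$. It follows that every centered statistic is orthogonal to

$$Z=\sum_{i,j}\xi_iz_{ij},\qquad z_{ij}=\frac1n\int_0^{\log n}e^sm_j(s)\,dM_i^C(s),$$

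where $m_j(s)=M_j(\infty)-M_j(s)$.

We have $E\,m_j(s)=0$ and $E\,m_j(s)^2=E\{m_j(s)M_j(\infty)\}=qe^{-s}$. For $j\ne i$, the variable $z_{ij}$ has mean zero given all subjects other than $j$, and

$$Ez_{ij}^2=\frac1{n^2}\int_0^{\log n}e^{2s}\,qe^{-s}\,(1-q)e^{-s}\,ds=\frac{q(1-q)\log n}{n^2}.$$

Since $m_i(s)=0$ for $s\ge Y_i$,

$$z_{ii}=-\frac{1-q}n\int_0^{\log n}e^sm_i(s)\,ds.$$

Minkowski's inequality gives $\|z_{ii}\|\le2n^{-1/2}$. Therefore

$$\|Z\|^2\le vq(1-q)\log n+4v,\qquad\langle\sigma,Z\rangle=-vn\,E\{M_1(\infty)z_{11}\}=vq(1-q)\log n.\tag{S14}$$

For every centered $\Phi$, the Cauchy–Schwarz inequality now yields

$$\mathrm{eff}(\Phi)\le\|\sigma-Z\|^2\le vqn-vq(1-q)\log n+4v=\mathrm{eff}(U_L)+vq^2\log n+O(1).$$

This proves (c).

For (b), write $\Phi_b^*$ and $\Phi_c^*$ for the two versions of $\Phi^*$. As an $L^2$ limit of centered statistics, $\Phi_c^*$ is orthogonal to $Z$. By (S12) and (S14),

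$$\|\sigma-Z-\Phi_c^*\|^2=\|\sigma-\Phi_c^*\|^2-2\langle\sigma,Z\rangle+\|Z\|^2=O(1).$$

By (S11), $E(\Phi_c^*\mid\text{word})-\Phi_b^*=-q\sum_sh_s\omega_s$, which has bounded norm. Hence $V=E(\sigma-Z\mid\text{word})$ satisfies $\|V-\Phi_b^*\|=O(1)$.

Every centered rank statistic $\Phi$, including $\Phi_b^*$, satisfies $\langle\Phi,\sigma\rangle=\langle\Phi,V\rangle$. Consequently,

$$\mathrm{eff}(\Phi)\le\|V\|^2=2\langle\Phi_b^*,\sigma\rangle-\|\Phi_b^*\|^2+\|V-\Phi_b^*\|^2.$$

By the equalities in (S13), the right side is $\mathrm{eff}(U_L)+vq^2(1-q)\log n+O(1)$. This proves (b). All the bounds above are uniform in $n$, $p_1$ and $q$. ∎
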